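# Informed Omni-truthfulness From One Hidden Coin

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Peer prediction rewards agents for reports that cannot be checked against ground truth. Zhang and Schoenebeck (WWW '23) showed that their matching agreement mechanism is *informed omni-truthful*. Even when each report may depend on all of an agent's signals, no strategy profile earns more than truth-telling, and ignoring one's signals earns strictly less. Their proof reduces general strategies to task-exchangeable ones and then expands the payment over vectors of signal counts.

We give a short, direct proof that needs neither step. The payment is a bet on a fair coin that the agents cannot see, namely the order of the two scored tasks in the peer's list, and truth-telling places the best possible bet. One identity gives every part of the theorem. The plug-in and detail-free results of the same paper also follow without the reduction.

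## CCS CONCEPTS

• **Theory of computation** → **Algorithmic mechanism design**.

## KEYWORDS

Peer prediction, task-dependent strategies, hypothesis testing

## 1 INTRODUCTION

In multi-task peer prediction, Alice and Bob answer overlapping sets of questions, and each is paid by comparing their answers. Most guarantees assume that an agent treats each question separately. A grader who reads a whole pile of essays before marking any of them need not behave this way.

Zhang and Schoenebeck [7] removed this assumption with the matching agreement (MA) mechanism. It compares Alice's report on one task with two of Bob's reports, one on the same task and one on a task she never saw. Their main theorem [7, Theorem 4.3] states that MA is informed truthful over *all* maps from signal vectors to distributions of report vectors. This strategy space is very large, so their proof first reduces it to a more structured one. We ask:

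*Can the theorem be proved without establishing any structure on the strategies?*

### 1.1 Our Contributions

We show that it can. The original proof has three stages:

1. Replace each strategy with a task-exchangeable one by averaging over permutations (Lemma 3.1 and Propositions A.1 and A.2 of [7]).
2. Expand the payment over pairs of counting vectors, and symmetrize by exchanging two of Bob's signals.
3. Compute the payment of uninformative strategies from this expansion (Proposition 4.4 and Appendix C of [7]).

Exchanging two of Bob's signals changes what he sees, so one must control how his reports respond. This is why the first stage is needed. We instead hold everything he sees fixed and vary *which of two positions holds the shared task*. The reports then cannot respond at all, whatever the strategies are.

**The MA mechanism.** We prove the main theorem in full, for every finite signal space and all randomized task-dependent strategies. The proof uses no lemma or outside result. — section 4

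**The companion results.** For completeness, we also prove the plug-in and detail-free theorems of [7] without the reduction. The main proof uses neither. — sections 3.2 and 5

**Discussion:** Dropping the reduction also avoids a delicate step. Appendix A of [7] multiplies the conditional probabilities of Bob's two scored reports, although a general strategy can correlate them. For example, Bob may toss one coin and report the outcome everywhere. Our proof never factors the distribution of the reports.

### 1.2 Related Works

Multi-task peer prediction began with Dasgupta and Ghosh [2]. Shnayder et al. [6] defined informed truthfulness and proved it for the correlated agreement mechanism, by pairing each entry of a matrix with a score determined by its sign.

The closest work is [7], which contains the only earlier proof of the theorem that we know. The mechanism, the antisymmetry of its score, and the final comparison of signs all come from there. So does the intuition that MA asks which of two matchings is more likely. Our contribution is the conditioning that turns this intuition into a proof for arbitrary strategies.

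The optimality of betting on the likelier of two hypotheses is classical, as is its expression through total variation distance. Kong and Schoenebeck [4] and Schoenebeck and Yu [5] develop divergence-based and variational views of peer prediction for task-independent strategies.

More recently, Chen et al. [1] use a related device, conditioning on everything except how a pair of items is ordered, to study unilateral deviations in ranking elicitation. Frongillo [3] shows that under task-dependent strategies the determinant mutual information mechanism keeps truth-telling as an equilibrium but loses informed truthfulness.

## 2 MODEL

We use the model of [7]. Alice (agent 1) and Bob (agent 2) answer task sets $N_1$ and $N_2$, each of size $n$. The overlap $N_c=N_1\cap N_2$ has size $n_c\in\{1,\dots,n-1\}$. If the assignment is random, we condition on it.

On task $t$, agent $i$ has a signal $S_{i,t}$ in a finite set $\Sigma$. The pairs $(S_{1,t},S_{2,t})$ are i.i.d. with distribution $J$. We write $L_x=\sum_y J_{x,y}$ and $M_y=\sum_x J_{x,y}$ for the marginals. Signals are *dependent* if $J_{x,y}\ne L_xM_y$ for some $x,y$.

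An agent observes only her *list* of signals, in the order chosen by the mechanism.

**Definition 2.1.** A *strategy* is any map from lists in $\Sigma^n$ to distributions over report vectors in $\Sigma^n$. It is *task-independent* if it applies the same random map $\Sigma\to\Sigma$ independently to each entry. It is *uninformative* if all lists give the same distribution of reports. *Truth-telling*, denoted $\tau$, reports the list itself.

As usual, we write an agent's reports as a deterministic function of her list and a private random *seed*, independent of everything else. For an uninformative strategy we take the seed to be the report vector, so the function ignores the list.

### 2.1 Mechanism Design Goals

Let $u(\theta_1,\theta_2)$ be Alice's expected payment under strategies $\theta_1,\theta_2$. Bob is paid by the same rule with the roles reversed, so we only discuss Alice.

**Definition 2.2.** A mechanism is *omni-truthful* if $u(\theta_1,\tau)\le u(\tau,\tau)$ for every $\theta_1$. It is *informed omni-truthful* if $u(\theta_1,\theta_2)\le u(\tau,\tau)$ for every $\theta_1,\theta_2$, with strict inequality whenever either strategy is uninformative.

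Restricting these conditions to task-independent strategies gives *truthful* and *informed truthful* mechanisms.

## 3 THE JOINT-DISJOINT TASK FRAMEWORK

This section recalls the framework of [7]. As a warm-up, we then show how conditioning handles a deviation by Alice alone.

### 3.1 The Framework

**MECHANISM 1: The joint-disjoint task framework, with scoring function $T:\Sigma^3\to\mathbb R$.**

1. Present each agent's tasks in an independent, uniformly random order. Let $r_{i,t}$ be agent $i$'s report on task $t$.
2. Independently draw a uniform *joint task* $j\in N_c$ and a uniform *disjoint task* $d\in N_2\setminus N_c$.
3. Pay Alice $T(r_{1,j},r_{2,j},r_{2,d})$.

### 3.2 The Plug-in Mechanisms

A *bonus-penalty* mechanism pays $B(r_{1,b},r_{2,b})-P(r_{1,q},r_{2,p})$ for fixed functions $B,P$, a random common task $b$, and random distinct tasks $q\in N_1$, $p\in N_2$. Its *plug-in* is Mechanism 1 with $T(x,y,z)=B(x,y)-P(x,z)$. The following proof is that of [7], except that we condition on signals rather than on their counts.

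**Theorem 3.1** ([7, Theorem 3.3]). *The plug-in of a truthful bonus-penalty mechanism is omni-truthful. If the original mechanism is informed truthful, so is its plug-in.*

*Proof.* Under task-independent strategies, reports on different tasks are independent and their distribution does not depend on the task. Each of the terms $B$ and $P$ therefore has the same expectation in both mechanisms. Thus truthfulness and informed truthfulness carry over.

Now let Bob be truthful and let Alice use any strategy. Condition on $j$, $d$, the two orders, Alice's seed, and her signals on tasks other than $j$. Since $d\notin N_1$, this leaves the distribution of $(S_{1,j},S_{2,j},S_{2,d})$ unchanged. Her report on $j$ is now $g(S_{1,j})$ for a fixed map $g:\Sigma\to\Sigma$. Viewing $g$ as a task-independent strategy, her conditional expected payment is $u(g,\tau)\le u(\tau,\tau)$. □

## 4 THE MATCHING AGREEMENT MECHANISM

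We now let both agents use arbitrary strategies.

**Definition 4.1** ([7]). For $v=(x,y,z)\in\Sigma^3$, let

$$\Gamma_v=J_{x,y}M_z-J_{x,z}M_y,\qquad T_\Gamma(v)=\operatorname{Sign}(\Gamma_v)\in\{-1,0,1\}.$$

**MECHANISM 2: The matching agreement mechanism.** Run Mechanism 1 with $T=T_\Gamma$.

By definition $T_\Gamma$ is *antisymmetric*: exchanging its last two arguments reverses its sign.

Intuitively, suppose we point to the two scored positions in Bob's list without saying which holds the joint task. By antisymmetry, any reports that win a dollar in one case lose a dollar in the other. The agents are thus betting on which case holds, and truthful reports always back the likelier one.

**Theorem 4.2** ([7, Theorem 4.3]). *Under the MA mechanism, all strategies $\theta_1,\theta_2$ satisfy*

$$u(\theta_1,\theta_2)\le u(\tau,\tau)=\tfrac12\sum_v|\Gamma_v|,$$

*and $u(\theta_1,\theta_2)=0$ if either strategy is uninformative. If signals are dependent, then $u(\tau,\tau)>0$, so the mechanism is informed omni-truthful.*

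*Proof.* Fix $j$ and $d$. Mark the position of $j$ in Alice's list and the positions of $j$ and $d$ in Bob's list. Define:

- $\sigma=+1$ if $j$ comes before $d$ in Bob's list, and $\sigma=-1$ otherwise;
- $V\in\Sigma^3$, the signals at Alice's mark, Bob's earlier mark, and Bob's later mark;
- $W$, the two seeds together with the positions and signals of all tasks other than $j$ and $d$.

Since Alice does not answer $d$, the marks are exactly the positions that $W$ leaves vacant. Given $W$, tasks $j$ and $d$ fill Bob's two vacancies in either order with probability $\frac12$, and in either case their signals have the prior distribution. Hence $(\sigma,V)$ is independent of $W$, and for $v=(x,y,z)$,

$$\Pr(\sigma=1,V=v)-\Pr(\sigma=-1,V=v)=\tfrac12J_{x,y}M_z-\tfrac12J_{x,z}M_y=\tfrac12\Gamma_v. \tag{1}$$

The pair $(V,W)$ determines both lists and both seeds. So the three reports at the marks, read in the same order as $V$, are a function $R(V,W)$. By antisymmetry, the payment is $\sigma\,T_\Gamma(R(V,W))$. Taking expectations and using (1),

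$$u(\theta_1,\theta_2)=\tfrac12\sum_v\Gamma_v\,f(v),\qquad\text{where } f(v)=\mathbb E\big[T_\Gamma(R(v,W))\big]\in[-1,1]. \tag{2}$$

Every claim can be read from (2).

- Under truth-telling, $R(v,W)=v$. Then $f(v)=\operatorname{Sign}(\Gamma_v)$, which gives each summand its largest possible value $|\Gamma_v|$.
- If Alice is uninformative, $f$ does not depend on $x$. The payment is zero because $\sum_x\Gamma_{x,y,z}=M_yM_z-M_zM_y=0$.
- If Bob is uninformative, $f$ does not depend on $(y,z)$. The payment is zero because $\sum_{y,z}\Gamma_{x,y,z}=L_x-L_x=0$.
- If signals are dependent, then $\Gamma\neq0$ because $\sum_z\Gamma_{x,y,z}=J_{x,y}-L_xM_y$. Hence $u(\tau,\tau)>0$. □

Dependence is left implicit in [7], but it is necessary for the strict inequality. Independent signals give $\Gamma=0$, and then every payment is zero.

The upper bound uses only that the reports are a function of $(V,W)$. It therefore holds even if the agents show each other their lists and seeds before reporting.

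## 5 DETAIL-FREE MECHANISMS

When $J$ is unknown, the designer estimates it. Let $\tilde J$ be the empirical distribution of report pairs on $N_c$, and let $\tilde M$ be that of Bob's reports on $N_2$. Substituting them into Definition 4.1 gives $\tilde\Gamma$ and an antisymmetric score $\tilde T=\operatorname{Sign}(\tilde\Gamma)$.

As in [7, Appendix E], we evaluate a learned score $T$ by $u^T$, the expected payment of Mechanism 1 with $T$ held fixed. Write $u^*=\frac12\|\Gamma\|_1$. The next result gives [7, Theorem 5.3], with $|\Sigma|^2$ in place of $|\Sigma|^3$ in the number of tasks. As in the original proof, strictness requires $\epsilon$ to be small.

**Theorem 5.1.** *Let $\epsilon>0$, $0<\delta<1$ and $n_c\ge 32\big(|\Sigma|^2+\ln\frac2\delta\big)/\epsilon^2$. With probability at least $1-\delta$, the score $\tilde T$ learned from truthful reports satisfies*

$$u^{\tilde T}(\tau,\tau)\ \ge\ u^*-\epsilon\ \ge\ u^T(\theta_1,\theta_2)-\epsilon$$

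*for all strategies $\theta_1,\theta_2$ and every score $T$ that can be learned from any reports. If either strategy is uninformative, then $u^T(\theta_1,\theta_2)=0$, which is strictly below $u^*-\epsilon$ when $\epsilon<u^*$.*

*Proof.* The derivation of (2) applies to any antisymmetric $T$ with values in $[-1,1]$. This gives the second inequality and the zero payment.

For the first inequality, let $\tilde p$ be the empirical distribution of $m$ i.i.d. samples from a distribution $p$ on $K$ points. We have $\|\tilde p-p\|_1=2\max_A(\tilde p(A)-p(A))$. Hoeffding's inequality gives $\Pr(\tilde p(A)-p(A)>s)\le e^{-2ms^2}$ for each set $A$ and $s>0$. By a union bound,

$$\Pr\big(\|\tilde p-p\|_1>\epsilon/4\big)\le 2^Ke^{-m\epsilon^2/32}.$$

This is at most $\delta/2$ for each of $\tilde J$ and $\tilde M$. So with probability at least $1-\delta$, the triangle inequality gives

$$\|\tilde\Gamma-\Gamma\|_1\le2\|\tilde J-J\|_1+2\|\tilde M-M\|_1\le\epsilon.$$

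Wherever $\tilde\Gamma_v$ and $\Gamma_v$ have different signs, $|\Gamma_v|\le|\tilde\Gamma_v-\Gamma_v|$. Hence, by (2),

$$u^*-u^{\tilde T}(\tau,\tau)=\tfrac12\sum_v\Gamma_v\big(T_\Gamma(v)-\tilde T(v)\big)\le\|\tilde\Gamma-\Gamma\|_1\le\epsilon.\qquad\square$$

Holding the score fixed ignores that tasks $j$ and $d$ also enter the estimates. The designer can remove this dependence by leaving those two tasks out. The learned score is then a function of $(V,W)$, so (2) holds for the actual payment, with that score inside the expectation defining $f$. The bound $u^*$ and the zero payment follow as before. Under truth-telling the score depends on $W$ alone, and the estimate above applies with $n_c-1$ in place of $n_c$.

## 6 CONCLUSION AND FUTURE WORK

The MA mechanism is informed omni-truthful because it pays for a bet on one hidden coin. Only three of the agents' signals bear on that coin, and truthful reports already use those three optimally. No description of the strategy space is needed.

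Independence across tasks enters the main proof only in computing the distribution of $(\sigma,V)$ given $W$. This suggests a way to approach the question of correlated tasks raised in [7]: for which correlated models is the likelier side of the coin still determined by the three marked signals?

## REFERENCES

[1] Yiling Chen, Shi Feng, Grant Schoenebeck, and Fang-Yi Yu. 2026. Information Elicitation by Ordinal Agreement. arXiv:2611.08366.

[2] Anirban Dasgupta and Arpita Ghosh. 2013. Crowdsourced Judgement Elicitation with Endogenous Proficiency. In *Proceedings of WWW '13*. 319–330.

[3] Rafael Frongillo. 2026. Joint-task Truthfulness of the DMI Mechanism. arXiv:2606.19618.

[4] Yuqing Kong and Grant Schoenebeck. 2019. An Information Theoretic Framework for Designing Information Elicitation Mechanisms That Reward Truth-telling. *ACM Transactions on Economics and Computation* 7, 1, Article 2.

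[5] Grant Schoenebeck and Fang-Yi Yu. 2020. Learning and Strongly Truthful Multi-Task Peer Prediction: A Variational Approach. arXiv:2009.14730.

[6] Victor Shnayder, Arpit Agarwal, Rafael Frongillo, and David C. Parkes. 2016. Informed Truthfulness in Multi-Task Peer Prediction. In *Proceedings of EC '16*. 179–196.

[7] Yichi Zhang and Grant Schoenebeck. 2023. Multitask Peer Prediction With Task-dependent Strategies. In *Proceedings of WWW '23*. https://doi.org/10.1145/3543507.3583292
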